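# How much error can thinking remove from a reasoning tree?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nadgir, Balasubramanian and Chaudhari model chain of thought as a tree of classification problems. They conclude that with $N$ answers, $D$ training samples and latent dimension $d$, no amount of thinking brings the error below order $D^{-1/d}\ln N$. We determine how far this can be improved when the steps read independent uniform states on the $d$-sphere and each step of the predictor is $K$-Lipschitz in total variation. This includes nearest-neighbor steps, with $K=\sqrt d\,D^{1/d}$. For $e^d\le N\le e^K$, we find, up to universal constants, the least error among trees of degree $m$ and any depth that have $N$ effective answers. It is $(\ln N)/K$ below the critical degree $K/\ln N$. It then falls as $m^{-1/2}$ until it reaches $\sqrt{d\ln N}/K$, which no tree improves on. We also find the least error at each depth when the degree is unrestricted. The lower bounds hold for every tree, and the upper bounds for trees that we construct.

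## 1 Introduction

A chain of thought replaces one hard decision by many easy ones, each of which is another opportunity for a mistake. Nadgir, Balasubramanian and Chaudhari (2026) quantify this trade-off. They charge $m^{2/d}D^{-1/d}$ for a step with $m$ classes and add the charges along the chain. A "thinking" tree has more leaves than answers. At depth $n$ they charge it as if its degree were $m_{\rm eff}=N^{1/n}$. The total is smallest at depth $(2/d)\ln N$, where it is proportional to $D^{-1/d}\ln N$, and they conclude that this error cannot be surpassed.

That calculation minimizes an upper bound. In a thinking tree a wrong token need not change the answer, so the sum of the step errors may be far from the error of the answer. We ask how small the error of the answer can be.

We assume that the steps read independent states, uniform on the sphere $S^d$, and that the predictor's output distribution at each step is $K$-Lipschitz in the state. Like Nadgir et al., we compare different trees with the same number of answers, and we treat the map from leaves to answers as known. Our main result is the following law for trees of degree $m$ and any depth. It holds up to universal constants whenever $e^d\le N\le e^K$.

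| Degree | Least error |
|---|---|
| $m\le K/\ln N$ | $(\ln N)/K$ |
| $K/\ln N\le m\le K/d$ | $\sqrt{\ln N/(Km)}$ |
| $m\ge K/d$ | $\sqrt{d\ln N}/K$ |

For nearest-neighbor steps, the first row is $D^{-1/d}\ln N/\sqrt d$. It proves the predicted dependence on $N$ and $D$ below a critical degree, for every depth and every amount of redundancy. Above that degree the prediction fails. The last row is $D^{-1/d}\sqrt{\ln N}$. At fixed $d$ and fixed small error, the sample size needed by the best tree therefore drops from order $(\ln N)^d$ to order $(\ln N)^{d/2}$, and no further.

Section 2 bounds the error of one step. Section 3 states the laws for depth and degree and builds trees that attain them, using an idea from Raz's (2011) counterexample to strong parallel repetition. Section 4 contains the main technical contribution, a martingale inequality that gives all the matching lower bounds without logarithmic losses.

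## 2 The error of a smooth step is controlled by isoperimetry

Throughout, $d\ge2$, $m\ge2$, $D\ge2$, and $N\ge4$ is real. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants. Let $\mu$ be the uniform probability measure on $S^d\subset\mathbb R^{d+1}$.

**Trees.** The latent states $X_1,\dots,X_n$ are independent with law $\mu$. In a tree of depth $n$ and degree $m$, each internal node $v$ carries a measurable rule $g_v:S^d\to\{1,\dots,m\}$. The correct tokens are $Y_k=g_{Y_{<k}}(X_k)$. Each leaf carries an answer, and different leaves may share one. The tree has *$N$ effective answers* if two independent inputs have the same correct answer with probability at most $1/N$. This includes the case of $N$ equally likely answers.

**Predictors.** At step $k$ a predictor draws a symbol $Z_k$, in any alphabet, from a distribution $p_k(\cdot\mid X_k,Z_{<k})$. Its answer is any function of $Z_1,\dots,Z_n$, and its *error* is the probability that this answer is wrong. The predictor is *$K$-smooth* if, for every step, history and set $S$ of symbols, the function $x\mapsto p_k(S\mid x,Z_{<k})$ is $K$-Lipschitz in geodesic distance. This is a total-variation form of the Lipschitz assumption of Nadgir et al. It does not matter how the predictor was trained.

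**Nearest-neighbor steps.** Take $D$ independent training traces, and let $\hat X_k$ be the level-$k$ training state nearest to $X_k$. The nearest-neighbor predictor follows the tokens $\hat Y_k=g_{\hat Y_{<k}}(\hat X_k)$ and reports the answer at the leaf it reaches. Its error is averaged over the training set. In all our constructions the nodes of a level share one rule, so $\hat Y_k$ is simply copied from the training trace.

**We begin with two geometric estimates.** Let $J(b)$ be the boundary area of a cap of measure $b$, divided by the area of $S^d$. It is symmetric about $1/2$. It is also concave, because $J'=(d-1)\cot\theta$ at angular radius $\theta$. The Lévy–Schmidt isoperimetric inequality says that every set of measure $b$ has normalized perimeter at least $J(b)$. The next two lemmas are proved in Appendix A.

**Lemma 1.** For $0<b\le1/2$,
$$\tfrac14\,bd\sqrt{b^{-2/d}-1}\le J(b)\le 2\,bd\sqrt{b^{-2/d}-1}.$$

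**Lemma 2.** Put $K=\sqrt d\,D^{1/d}$. The nearest-neighbor predictor, with $Z_k=\hat X_k$, is $K$-smooth. The distance $\vartheta$ from $X_k$ to $\hat X_k$ satisfies $\mathbb E\vartheta^2\le\pi^2d/K^2$. For Lipschitz $f$ and $p\in\{1,2\}$,
$$\mathbb E|f(X_k)-f(\hat X_k)|^p\le(\pi/K)^p\int|\nabla f|^p\,d\mu .$$
A cap of measure $b$ separates $X_k$ from $\hat X_k$ with probability at most $\pi J(b)/K$.

**We next bound the error on a single class.** Write $t\vee2=\max(t,2)$ and define
$$\kappa(t)=\min\Big\{\frac18,\ \frac{d}{64K}\sqrt{(t\vee2)^{2/d}-1}\Big\}.$$
We will use the elementary inequalities
$$(2t)^s-1\le3(t^s-1)\quad(t\ge2,\ 0<s\le1),\qquad e^x-1\ge\max(x,x^2)\quad(x\ge0).\tag{1}$$
The function $\kappa$ is nondecreasing, and (1) gives $\kappa(2t)\le2\kappa(t)$.

**Lemma 3.** If $\mu(B)=b\in(0,1/2]$ and $q:S^d\to[0,1]$ is $K$-Lipschitz, then $\int|1_B-q|\,d\mu\ge b\,\kappa(1/b)$.

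*Proof.* Call the integral $\eta$, and suppose $\eta<b/8$. For $t\in[1/4,3/4]$, the set $\{q>t\}$ differs from $B$ in measure at most $4\eta$. Its measure thus lies in $[b/2,1-b/2]$, and its perimeter is at least $J(b/2)\ge J(b)/2$. The coarea formula gives
$$J(b)/4\le K\mu(1/4\le q\le3/4)\le4K\eta .$$
Now apply Lemma 1. ∎

## 3 Redundant leaves can make step errors add in quadrature. They help only above a critical degree.

Let $\mathcal E(n,m)$ be the infimum of the error over all $K$-smooth predictors and all trees with depth $n$, degree $m$ and $N$ effective answers. An argument $\infty$ means that every finite value is allowed.

**Theorem 1 (depth).** For every $n\ge1$,
$$\mathcal E(n,\infty)\asymp\min\Big\{1,\ \frac dK\sqrt{n\big(N^{2/(nd)}-1\big)}\Big\}.$$

**Theorem 2 (degree).** For every $m\ge2$,
$$\mathcal E(\infty,m)\asymp\min\Big\{1,\ \frac{\sqrt{d\ln N}}K+\min\Big(\frac{\ln N}K,\ \sqrt{\frac{\ln N}{Km}}\Big)\Big\}.$$
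Depth $Ce^d\ln N$ suffices for the upper bound.

Both theorems remain true if the predictor is required to be the nearest-neighbor predictor and $K=\sqrt d\,D^{1/d}$.

For comparison, call a tree *plain* if each level has one rule and distinct leaves have distinct answers. The following is proved in Appendix A.

**Proposition 3.** Let $N\ge e^d$ and $K=\sqrt d\,D^{1/d}$. The least nearest-neighbor error among plain trees with $N$ effective answers is $\asymp\min\{1,(\ln N)/K\}$. Depth $\lceil(\ln N)/d\rceil$ attains it.

**Remark (Depth saturates).** The expression in Theorem 1 is $\sqrt n$ times $(d/K)\sqrt{m_{\rm eff}^{2/d}-1}$, its value for one step with $m_{\rm eff}=N^{1/n}$ answers. A union bound would multiply by $n$. The expression decreases with $n$, and it is within a constant of its limit once $n\ge(\ln N)/d$. So the depth found by Nadgir et al. has the right order, but at that depth redundancy improves on plain trees by a factor of order $\sqrt{(\ln N)/d}$ when $e^d\le N\le e^K$.

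The rest of this section proves the upper bounds. It is enough to treat nearest neighbors. Indeed, for general $K\ge\sqrt d\,2^{1/d}$ we may take $D=\lfloor(K/\sqrt d)^d\rfloor$ and use Lemma 2. For smaller $K$, both right-hand sides are of order one.

**We first assign answers to leaves.** Leaves that are easily confused should share an answer. We arrange this by correlated sampling (Kleinberg and Tardos, 2002; Holenstein, 2009), analyzed through the Hellinger affinity as in Raz (2011).

Attach a probability distribution $P_y$ to each leaf $y$, and put $\operatorname{Aff}(y,y')=\int\sqrt{dP_y\,dP_{y'}}$. Affinities of product distributions multiply. Let $Y$ be the correct leaf, $Y'$ an independent copy, and $\hat Y$ the predicted leaf.

**Lemma 4.** Suppose $\mathbb E\operatorname{Aff}(Y,Y')\le1/(3N)$ and $\mathbb E[1-\operatorname{Aff}(Y,\hat Y)]\le\eta$. Then some assignment of answers has $N$ effective answers and error at most $9\sqrt\eta$.

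*Proof.* Let $\bar P$ be the average of the finitely many $P_y$, and let $H$ bound the densities $p_y=dP_y/d\bar P$. Draw independent pairs $(v_j,t_j)$ from $\bar P\times\mathrm{Unif}[0,H]$. The answer at leaf $y$ is the first $v_j$ with $t_j\le p_y(v_j)$.

This answer has law $P_y$, so two leaves agree with probability at most $\int\min(p_y,p_{y'})\,d\bar P\le\operatorname{Aff}(y,y')$.

Let $\Delta\le\sqrt{2(1-\operatorname{Aff}(y,y'))}$ be the total variation distance between $P_y$ and $P_{y'}$. The first pair accepted by either leaf is accepted by both with probability $(1-\Delta)/(1+\Delta)$. So the leaves disagree with probability at most $2\Delta$.

The expected collision probability is therefore at most $1/(3N)$, and the expected error is at most $2\sqrt{2\eta}$. By Markov's inequality, some outcome is within a factor of three of both bounds. ∎

**Fine tokens attain Theorem 1.** Partition the sphere into finitely many small cells and choose a point in each. At every level, the token is the chosen point of the cell containing the state. A leaf is then a vector $y\in\mathbb R^{n(d+1)}$. Put
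$$\beta=d\big((4N)^{2/(nd)}-1\big),$$
and let $P_y$ be Gaussian with mean $\sqrt{2\beta}\,y$ and identity covariance. Then $\operatorname{Aff}(y,y')=\exp(-\beta|y-y'|^2/4)$.

For independent uniform $X,X'$, the variable $\xi=|X-X'|^2/4$ has law $\mathrm{Beta}(d/2,d/2)$. If $\Gamma$ is an independent Gamma variable of shape $d$, then $\xi\Gamma$ is Gamma of shape $d/2$. Jensen's inequality in $\Gamma$ gives
$$\mathbb Ee^{-\beta\xi}\le\mathbb Ee^{-\beta\xi\Gamma/d}=(1+\beta/d)^{-d/2}=(4N)^{-1/n}.$$
For sufficiently small cells, continuity and Lemma 2 now give
$$\mathbb E\operatorname{Aff}(Y,Y')\le\frac1{3N},\qquad \mathbb E[1-\operatorname{Aff}(Y,\hat Y)]\le\frac{3\beta nd}{K^2}.$$
By (1), $\beta\le9d(N^{2/(nd)}-1)$. Lemma 4 proves the upper bound in Theorem 1.

**Rare tokens attain Theorem 2.** Put $\ell=\min(\ln N,d)$ and fix a cap of measure $b=e^{-\ell}/2$. At every level the token is $\alpha(X_k)$, for a function $\alpha:S^d\to[0,\pi/2]$ chosen below. It will vanish outside the cap and satisfy $p:=\mathbb E\sin^2\alpha\ge b/5$.

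The tree consists of $R=\lceil\ln(3N)/\ell\rceil$ blocks of $q=\lceil5b^{-1}\ln(1/b)\rceil$ steps each. Its depth is at most $Ce^d\ln N$.

The tokens $\alpha_1,\dots,\alpha_q$ of a block define a distribution on $\{1,\dots,q,\infty\}$. Scan them in order, stop on reaching position $j$ with probability $\sin^2\alpha_j$, and report the stopping position. Let $P_y$ be the product of these distributions over the blocks.

Consider independent, identically distributed pairs $(\alpha_j,\alpha_j')$ whose marginals both have the law of $\alpha(X)$. Set $\sigma=\mathbb E\sin\alpha_1\sin\alpha_1'$ and $\chi=\mathbb E\cos\alpha_1\cos\alpha_1'$. Cauchy–Schwarz gives $\chi\le1-p$. The expected affinity of one block is
$$\sigma\,\frac{1-\chi^q}{1-\chi}+\chi^q.\tag{2}$$

For independent inputs, $\sigma=(\mathbb E\sin\alpha)^2\le bp$, so (2) is at most $b+e^{-pq}\le2b$. Hence $\mathbb E\operatorname{Aff}(Y,Y')\le e^{-\ell R}\le1/(3N)$.

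For an input and its nearest neighbors, we use $1-\chi-\sigma=\mathbb E[1-\cos(\alpha_1-\alpha_1')]$ in (2) and sum over the blocks:
$$\mathbb E[1-\operatorname{Aff}(Y,\hat Y)]\le\frac{R}{2p}\,\mathbb E\big(\alpha(X)-\alpha(\hat X)\big)^2.\tag{3}$$
Put $\zeta=\pi J(b)/(bK)$. Lemma 1 gives $\zeta\le C\sqrt{d\ell}/K$, so
$$R\zeta^2\le\frac{Cd\ln N}{K^2},\qquad R\zeta\le\frac{C\max(\ln N,\sqrt{d\ln N})}{K}.\tag{4}$$

*Two tokens.* Let $\alpha=\pi/2$ on the cap. Each $P_y$ is then a point mass, and we take its location as the answer. Affinity is the indicator that two answers agree. By (3) and Lemma 2, the error is at most $CR\zeta$.

*$m$ tokens.* Let $h(x)$ be the measure of the concentric cap whose boundary passes through $x$. It is uniform on $[0,1]$, and $|\nabla h|=J(h)$. Put $\alpha_0=(1-h/b)_+$, and let $\alpha$ be $\alpha_0$ rounded up to a multiple of $1/(m-1)$. Then $\alpha$ takes $m$ values, and $p\ge0.7\,\mathbb E\alpha_0^2\ge b/5$.

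With hats denoting evaluation at $\hat X$, rounding gives
$$(\alpha-\hat\alpha)^2\le4(\alpha_0-\hat\alpha_0)^2+\frac2{m-1}|\alpha-\hat\alpha|.$$
Lemma 2 bounds $\mathbb E(\alpha_0-\hat\alpha_0)^2$ by $b\zeta^2$. It also bounds $\mathbb E|\alpha-\hat\alpha|$ by $b\zeta$, because $\alpha$ is an average of indicators of caps of measure at most $b$. By (3) and Lemma 4, some assignment of answers has error at most $C\sqrt{R\zeta^2+R\zeta/m}$.

If $\ln N\le d$, use the first tree. Otherwise use the better of the two. By (4), this proves the upper bound in Theorem 2.

## 4 No tree improves on these errors by more than a constant factor

The lower bound holds separately for each answer.

**Theorem 4.** Consider any tree of depth $n$ and degree $m$, and any $K$-smooth predictor. Fix an answer. Let $A$ be the event that it is correct and $\hat A$ the event that it is predicted. Suppose that $\mathbb P(A)=a=e^{-L}\le1/2$ and $\mathbb P(A\triangle\hat A)\le\varepsilon a$, where $0<\varepsilon\le c$. Then
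$$\frac dK\sqrt{n\big(e^{2L/(nd)}-1\big)}\le C\varepsilon\qquad\text{and}\qquad\frac LK\le C(\varepsilon+m\varepsilon^2).\tag{5}$$

This implies the lower bounds in Theorems 1 and 2. With $N$ effective answers, Markov's inequality shows that answers of probability at most $2/N$ carry at least half the mass. For each of them, (5) bounds $\mathbb P(A\triangle\hat A)/a$ from below, with $L\ge\ln(N/2)$. Replacing $N/2$ by $N$ costs a constant by (1), and the first left-hand side in (5) is at least $\sqrt{2dL}/K$ for every $n$. Finally, the sum of $\mathbb P(A\triangle\hat A)$ over answers is at most twice the error.

To prove Theorem 4, we follow the conditional probabilities of $A$ and $\hat A$ down the tree. On $A$, the first must climb from $e^{-L}$ to $1$. If the error is small, the second must follow it closely. We measure the cost of following one step and then add up the costs.

**We first bound the cost of one step.** Fix $0<\tau\le1/8$. For $x,y\ge0$, write $[x,y]$ for the interval between them in either order, and define
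$$\rho(x,y)=\frac{(x-y)^2}{\tau\min(x,y)+|x-y|},\qquad \rho(x,x)=0 .$$
This cost is quadratic for relative discrepancies below $\tau$ and linear above. The ratio $\rho(x,y)/|x-y|$ can only decrease on passing to a subinterval. Hence $\rho$ is superadditive over non-overlapping subintervals.

Put $\varphi(r)=r^2/(1+|r|)$, which is convex and satisfies $\varphi(2r)\le4\varphi(r)$. Put $\omega=\omega_1+\omega_2$, where
$$\omega_1(t)=\kappa(t)\min\{1,\kappa(t)/\tau\},\qquad\omega_2(t)=\frac{\kappa(t)}{1+m\tau}.$$

**Lemma 5.** Let $X\sim\mu$, and let $Z$ be drawn from $X$ by a $K$-smooth step. Let $U=u(X)\ge0$ have mean one and take at most $m$ values, and let $W=w(Z)\ge0$. Then
$$\mathbb E\rho(U,W)\ge c\,\mathbb E[\varphi(U-1)\,\omega(U)].$$

*Proof.* Let $M$ be a value of $U$ that is a median. Then $M\le2$. For $t>0$ that is not a value of $U$, put $b(t)=\mathbb P(t\in[M,U])$. The median property and Markov's inequality give $b(t)\le1/(t\vee2)$. Apply Lemma 3 to $\{u>t\}$ and $q(x)=\mathbb P(W>t\mid X=x)$ if $t>M$, and to their complements if $t<M$. This gives
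$$\mathbb P(t\in[U,W])\ge\kappa(t)\,\mathbb P(t\in[M,U]).\tag{6}$$
Put $S_j=\mathbb E[\varphi(U-M)\omega_j(U)]$. We bound $S_1$ and $S_2$, and then replace $M$ by $1$.

*The bound on $S_1$.* Let $\lambda=1/192$ and
$$\theta(t)=\lambda\min\{1,\kappa(t)/\tau\}\min\{1,|t-M|\}.$$
On the half of $[M,U]$ nearer to $U$, we have $\omega_1(t)\ge\omega_1(U)/4$ and $|t-M|\ge|U-M|/2$. Integrating (6) against $\theta$ therefore gives
$$\mathbb E\int_{[U,W]}\theta\ \ge\ \mathbb E\int_{[M,U]}\theta\kappa\ \ge\ \lambda S_1/16.\tag{7}$$
We claim that for all $x,y\ge0$,
$$\int_{[x,y]}\theta\le3\rho(x,y)+6\lambda^2\varphi(x-M)\,\omega_1(x).\tag{8}$$
Let $z=|x-y|$. If $z\ge\tau x$, then $\rho(x,y)\ge z/2$, and (8) follows from $\theta\le1$.

Otherwise $y\le2x$ and $\rho(x,y)\ge z^2/(2\tau x)$. On $[x,y]$ we have $\theta\le2\theta(x)+z1_{\{x\le3\}}$, since $|x-M|\ge1$ when $x>3$. Thus
$$\int_{[x,y]}\theta\le\frac{z^2}{\tau x}+\tau x\,\theta(x)^2+z^21_{\{x\le3\}}\le3\rho(x,y)+\tau x\,\theta(x)^2 .$$
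With $r=|x-M|$, we have $x\min(1,r)^2\le(2+r)\min(1,r)^2\le6\varphi(r)$. Also $\tau\min(1,\kappa/\tau)^2\le\omega_1$. This proves (8).

Together, (7) and (8) give $\lambda S_1/32\le3\,\mathbb E\rho(U,W)$.

*The bound on $S_2$.* This is the only place where the degree is used. Consider the open gaps $I$ between consecutive values of $U$, with lengths $\gamma_I$ and midpoints $t_I$. If $t_I\in[U,W]$, then $[U,W]$ contains half of $I$, because $U\notin I$. That half costs at least
$$\rho_I=\frac{\gamma_I^2}{4\tau t_I+2\gamma_I}.$$
Superadditivity and (6) give
$$\mathbb E\rho(U,W)\ge\sum_I\mathbb P(t_I\in[U,W])\,\rho_I\ge\mathbb E\sum_{I\subset[M,U]}\kappa(t_I)\,\rho_I .$$
Fix $U$ and put $r=|U-M|$. Keep only the gaps that meet the half of $[M,U]$ nearer to $U$. There are at most $m$ of them, and their total length lies in $[r/2,r]$. Each has $U/4\le t_I\le2+r$, so $\kappa(t_I)\ge\kappa(U)/4$. By Cauchy–Schwarz, their costs satisfy
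$$\sum_I\rho_I\ge\frac{(r/2)^2}{4m\tau(2+r)+2r}\ge\frac{\varphi(r)}{32(1+m\tau)}.$$
Hence $S_2\le128\,\mathbb E\rho(U,W)$.

*Replacing $M$ by $1$.* On $\{U>4\}$ we have $\varphi(U-1)\le4\varphi(U-M)$. On $\{U\le4\}$ we have $\omega(U)\le4\omega(2)=4\min\omega$. Moreover, Jensen's inequality and $\mathbb EU=1$ give
$$\mathbb E\varphi(U-1)\le2\,\mathbb E\varphi(U-M)+2\varphi(1-M)\le4\,\mathbb E\varphi(U-M).$$
So $\mathbb E[\varphi(U-1)\omega(U)]\le20(S_1+S_2)$. ∎

**We now prove Theorem 4 by following two martingales.** Fix $\tau$ with $100\varepsilon\le\tau\le1/8$. Until $\tau$ is chosen, no constant depends on it. Let $\mathcal F_k$ be generated by $X_{\le k}$ and $Z_{\le k}$, and put
$$F_k=\mathbb P(A\mid\mathcal F_k),\qquad\hat F_k=\mathbb P(\hat A\mid\mathcal F_k).$$
Because future states are independent of $\mathcal F_k$, the variable $F_k$ depends only on $Y_{\le k}$, and $\hat F_k$ depends only on $Z_{\le k}$.

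Let $T$ be the first $k\le n$ at which $|\hat F_k-F_k|>\tau F_k$ or $F_k<a/100$. Let $\mathcal G$ be the event that there is no such $k$, and set $T=n$ on $\mathcal G$. Since $F_n=1_A$, we have $\mathcal G\subset A$. Optional stopping gives $\mathbb E|\hat F_T-F_T|\le\varepsilon a$, and so
$$\mathbb P(A\setminus\mathcal G)=\mathbb E[F_T1_{\mathcal G^c}]\le\frac{\varepsilon a}\tau+\frac a{100}\le\frac a{50}.\tag{9}$$

For $1\le k\le T$, put $U_k=F_k/F_{k-1}$ and $W_k=\hat F_k/\hat F_{k-1}$. Conditionally on $\mathcal F_{k-1}$, these satisfy the hypotheses of Lemma 5. Define a finite measure $\nu$ on $[0,\infty)$ by
$$\int f\,d\nu=\frac1a\,\mathbb E\sum_{k=1}^TF_{k-1}\,\varphi(U_k-1)\,f(U_k).$$

**A small error limits the total cost.** Consider the planar martingale $V_k=(\tau F_k,\ \hat F_k-F_k)$. We have $|V_0|\ge\tau a$ and $\mathbb E|V_T|\le\tau a+\varepsilon a$. Its expected length therefore grows by at most $\varepsilon a$.

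Fix $k\le T$ and abbreviate $F=F_{k-1}$, $\hat F=\hat F_{k-1}$, $U=U_k$, $W=W_k$. Then $\hat F\ge F/2$ and $|V_{k-1}|\le\sqrt2\,\tau F$. Also
$$\det(V_{k-1},V_k)=\tau F\hat F(W-U),$$
so the component of $V_k$ orthogonal to $V_{k-1}$ has length at least $\hat F|W-U|/\sqrt2$. Furthermore,
$$|V_k|\le2\tau FU+\hat F|W-U|\le4\hat F\big(\tau\min(U,W)+|W-U|\big).$$
With $v=V_{k-1}/|V_{k-1}|$, it follows that
$$|V_k|-\langle V_k,v\rangle\ \ge\ \frac{|V_k|^2-\langle V_k,v\rangle^2}{2|V_k|}\ \ge\ \frac F{32}\,\rho(U,W).$$
If $V_k=0$, the two outer expressions both vanish. The conditional mean of $\langle V_k,v\rangle$ is $|V_{k-1}|$. Summing over $k\le T$ and applying Lemma 5 gives
$$\int\omega\,d\nu\le C\varepsilon.\tag{10}$$

**A rare answer forces the martingale to move.** Put $H=n(e^{2L/(nd)}-1)$ and
$$f_1(t)=\min\Big\{1,\frac{\ln(t\vee2)}L\Big\},\qquad f_2(t)=\min\Big\{1,\frac{(t\vee2)^{2/d}-1}H\Big\}.$$
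We claim that
$$\int f_1\,d\nu\ge c,\qquad\text{and}\qquad\int f_2\,d\nu\ge c\ \text{ if }L\ge2n.\tag{11}$$

For the first claim, take $s=1/(4L)<1/2$. The process $a^sF_k^{1-s}$ starts at $a$. By (9) and Jensen's inequality,
$$\mathbb E[a^sF_T^{1-s}]\le a^s\,\mathbb P(\mathcal G)+a^s(a/50)^{1-s}\le(e^{-1/4}+50^{-1/2})\,a\le0.93\,a .$$
Its conditional expected decrease at a step $k\le T$ is $a^sF_{k-1}^{1-s}\,\mathbb E[g(U_k)\mid\mathcal F_{k-1}]$, where
$$g(u)=(1-s)u+s-u^{1-s}\ge0 .$$
The prefactor is at most $10F_{k-1}$, because $F_{k-1}\ge a/100$.

From $u^{-s}\ge1-s\ln u$ we get $g(u)\le s(u\ln u-u+1)$. Thus $g(u)\le s(u-1)^2$ for $u\le2$, and $g(u)\le u\min(1,s\ln u)$ for $u\ge2$. Since $\varphi(u-1)\ge u/4$ for $u\ge2$, both cases give $g(u)\le4\varphi(u-1)f_1(u)$. Hence $0.07\le40\int f_1\,d\nu$.

For the second claim, note that $\prod_kU_k=e^L$ on $\mathcal G$. The inequality of arithmetic and geometric means gives $\sum_k(U_k^{2/d}-1)\ge H$ there. When $L\ge2n$, the terms with $U_k<2$ contribute at most $n(2^{2/d}-1)\le H/2$. So $\sum_k1_{\{U_k\ge2\}}f_2(U_k)\ge1/2$ on $\mathcal G$. Using $F_{k-1}U_k=\mathbb P(A\mid\mathcal F_k)$ and (9), we obtain
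$$\int f_2\,d\nu\ge\frac1{4a}\,\mathbb E\Big[1_A\sum_{k\le T}1_{\{U_k\ge2\}}f_2(U_k)\Big]\ge\frac{\mathbb P(\mathcal G)}{8a}\ge\frac19 .$$

**We finally compare the two estimates.** Let $j=1$, or let $j=2$ with $L\ge2n$. By (10) and (11), there is a universal $C_1\ge50$ and a point $t_j$ such that
$$\omega(t_j)\le C_1\varepsilon f_j(t_j).$$
Both functions are constant on $[0,2]$, so we may take $t_j\ge2$.

Now choose $\tau=2C_1\varepsilon$, which is allowed for $\varepsilon\le1/(16C_1)$. If $\kappa(t_j)\ge\tau$, then $\omega(t_j)\ge\tau>C_1\varepsilon$, a contradiction. So $\kappa(t_j)<\tau\le1/8$, which means that
$$\kappa(t_j)=\frac d{64K}\sqrt{t_j^{2/d}-1}\qquad\text{and}\qquad\frac{\kappa(t_j)^2}\tau+\frac{\kappa(t_j)}{1+m\tau}\le C_1\varepsilon f_j(t_j).\tag{12}$$

For $j=1$, (1) gives $\kappa(t_1)^2\ge cd\ln t_1/K^2$ and $\kappa(t_1)\ge c\ln t_1/K$. Since $f_1(t_1)\le(\ln t_1)/L$, the two terms in (12) yield
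$$dL/K^2\le C\varepsilon^2,\qquad L/K\le C(\varepsilon+m\varepsilon^2).$$
The latter is the second inequality in (5). If $L<2n$, then $dH\le7L$, and the former gives the first inequality in (5). If $L\ge2n$, then (12) with $j=2$ gives $d^2H/K^2\le C\varepsilon^2$ directly. This proves Theorem 4. ∎

**Remark (Why there is a critical degree).** The quadratic cost applies to relative discrepancies smaller than about $\varepsilon$. With only $m$ tokens, a step that changes the probability of an answer by a constant factor must have gaps of relative size at least about $1/m$. When $m\ll1/\varepsilon$ these gaps are charged linearly, and errors add as they do in a plain tree.

## 5 Discussion

**What survives of the original prediction?** In our model, Proposition 3 confirms the logarithmic error of Nadgir et al. (2026) for plain trees, at a depth of the order they predict. Theorem 2 extends the lower bound to all thinking trees of small degree. It also confirms that thinking has a critical degree. Their threshold is $e^{d/2}$. The threshold for surpassing the logarithmic error with nearest neighbors is instead of order $\sqrt d\,D^{1/d}/\ln N$, so it grows with the amount of data.

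**Where does the square root come from?** Raz (2011) showed that $n$ repetitions of the odd-cycle game can be lost with probability only about $\sqrt n$ times that of one game. Feige, Kindler and O'Donnell (2007) had connected this question to foams. Kindler, O'Donnell, Rao and Wigderson (2008) turned Raz's idea into tilings of small surface area and noise-resistant rounding; see also Alon and Klartag (2009) and Barak et al. (2008). Novaga and Song (2026) recently found the sharp asymptotic surface area of convex lattice tiles. Lemma 4 and the fine-token construction adapt the rounding method of the earlier works, and we claim no novelty for that method.

A bound on surface area describes the limit of vanishing noise. It does not detect the critical degree, which compares the size of the tokens with the size of the noise. Theorem 4 works at finite $K$, uniformly in the depth and for unequal, history-dependent token classes. Its use of the length of a planar vector is in the spirit of Bobkov (1997) and the martingale argument of Barthe and Maurey (2000). Bourgain (2002) found a related division between linear and square-root noise sensitivity for Boolean functions. We know of no earlier form of the inequality $L/K\le C(\varepsilon+m\varepsilon^2)$.

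**How does this relate to learning theory for chain of thought?** Joshi et al. (2025), Hanneke, Mehalel and Moran (2026) and Li (2026) study one next-token rule, drawn from a class of finite combinatorial dimension and shared across time. In that setting, Li shows that trace length carries no penalty under realizable full-trace supervision. Zhang, Dong, Cesari and Mao (2026) show that small step errors can cause large losses when stability fails. Here the resolution of each step is fixed, and the question is how much the shape of the tree can compensate for it.

## References

- N. Alon and B. Klartag. Economical toric spines via Cheeger's inequality. *J. Topol. Anal.*, 2009.
- B. Barak, M. Hardt, I. Haviv, A. Rao, O. Regev and D. Steurer. Rounding parallel repetitions of unique games. *FOCS*, 2008.
- F. Barthe and B. Maurey. Some remarks on isoperimetry of Gaussian type. *Ann. Inst. H. Poincaré Probab. Statist.*, 2000.
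- S. Bobkov. An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Ann. Probab.*, 1997.
- J. Bourgain. On the distribution of the Fourier spectrum of Boolean functions. *Israel J. Math.*, 2002.
- U. Feige, G. Kindler and R. O'Donnell. Understanding parallel repetition requires understanding foams. *CCC*, 2007.
- S. Hanneke, I. Mehalel and S. Moran. Sample complexity of autoregressive reasoning: chain-of-thought vs. end-to-end. arXiv:2604.12013, 2026.
- T. Holenstein. Parallel repetition: simplification and the no-signaling case. *Theory of Computing*, 2009.
- N. Joshi, G. Vardi et al. A theory of learning with autoregressive chain of thought. arXiv:2503.07932, 2025.
- G. Kindler, R. O'Donnell, A. Rao and A. Wigderson. Spherical cubes and rounding in high dimensions. *FOCS*, 2008.
- J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *J. ACM*, 2002.
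- Z. Li. The optimal sample complexity of learning autoregressive chain-of-thought. arXiv:2607.07423, 2026.
- A. Nadgir, V. Balasubramanian and P. Chaudhari. How does Chain of Thought decompose complex tasks? arXiv:2604.08872, 2026.
- M. Novaga and L. Song. Asymptotic isoperimetry for parallelohedra. arXiv:2611.34898, 2026.
- R. Raz. A counterexample to strong parallel repetition. *SIAM J. Comput.*, 2011.
- Y. Zhang, Z. Dong, T. Cesari and Y. Mao. On the cost and benefit of chain of thought: a learning-theoretic perspective. arXiv:2605.21260, 2026.

## Appendix A. Details of proofs

### A.1 The perimeter of a cap (Lemma 1)

Let $\Omega=\int_0^\pi\sin^{d-1}t\,dt$. The bound $\cos x\le e^{-x^2/2}$ on $[-\pi/2,\pi/2]$ gives $d\Omega^2\le2\pi d/(d-1)\le4\pi$.

Let the cap have angular radius $\theta\le\pi/2$. Let $t$ be the polar angle of a uniform point in it, and put $z=\mathbb E\cos t$. Integration gives $bz=\sin^d\theta/(d\Omega)$ and $J(b)=\sin^{d-1}\theta/\Omega$. Hence
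$$\frac{J(b)^2}{b^2d^2(b^{-2/d}-1)}=\frac{z^2}Q,\qquad Q=(d\Omega z)^{2/d}-1+\cos^2\theta .$$
Since $y^{1/d}-1\le y/d$ and $\cos\theta\le z$, we have $Q\le(d\Omega^2+1)z^2\le16z^2$.

In the other direction, $z$ decreases with $\theta$ and equals $2/(d\Omega)$ at $\theta=\pi/2$. So $Q\ge1/d+\cos^2\theta$. The density of $\sin t$ at $y$ is an increasing multiple of $y^{d-1}$, which gives $\mathbb E\sin^2t\ge\frac d{d+2}\sin^2\theta$. Thus $z^2\le\cos^2\theta+2/d\le2Q$. ∎

### A.2 Nearest neighbors are smooth (Lemma 2)

Training states at different levels are independent, so it suffices to consider one level. Let $h(x,y)$ be the measure of the cap centered at $x$ whose boundary passes through $y$. Given $X=x$, the neighbor $\hat X$ has density $D(1-h(x,y))^{D-1}$ with respect to $\mu$.

Differentiate this density in $x$ along a unit tangent vector. We have $|\nabla_xh|=J(h)$, and a coordinate of a uniform unit vector in $\mathbb R^d$ has second moment $1/d$. So half the $L^1$ norm of the derivative is at most
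$$\frac D{2\sqrt d}\int_0^1(D-1)(1-h)^{D-2}J(h)\,dh\le\frac{D\,J(1/D)}{2\sqrt d}\le\sqrt d\,D^{1/d},$$
by Jensen's inequality and Lemma 1. This proves smoothness.

Because $(\sin t)/t$ decreases, a cap of radius $\vartheta$ has measure at least $(\vartheta/\pi)^d$. Since $\mathbb Eh(X,\hat X)=1/(D+1)$, Jensen's inequality gives $\mathbb E\vartheta^2\le\pi^2D^{-2/d}=\pi^2d/K^2$.

Now condition on $\vartheta$. By rotation invariance, the position and direction at any fixed fraction of the geodesic from $X$ to $\hat X$ are uniform on the unit tangent bundle. Integrating the derivative of $f$ along this geodesic gives
$$\mathbb E|f(X)-f(\hat X)|^p\le d^{-p/2}\,\mathbb E\vartheta^p\int|\nabla f|^p\,d\mu .$$
The statement about caps follows by taking $p=1$ and approximating the indicator by radial ramps. ∎

### A.3 Plain trees (Proposition 3)

Let $e_k$ be the nearest-neighbor error at level $k$. The levels are independent, so the tree has error $1-\prod_k(1-e_k)\asymp\min(1,\sum_ke_k)$.

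Let $p_y$ be the token probabilities at level $k$, and put $L_k=-\ln\sum_yp_y^2$. Then $\sum_kL_k\ge\ln N$. Lemmas 2 and 3 give
$$2e_k\ge\sum_{0<p_y\le1/2}p_y\,\kappa(1/p_y).$$
If $L_k\ge\ln4$, the tokens with $p_y\le2e^{-L_k}$ carry at least half the mass, so $e_k\ge c\min(1,L_k/K)$ by (1). Otherwise $p=\max_yp_y\ge1/4$ and $L_k\le2\ln(1/p)\le8(1-p)$. In that case $2e_k\ge(1-p)\kappa(2)\ge cL_k/K$, since $K\ge1$. Summing over the levels proves the lower bound.

For the upper bound, apply Theorem 1 with $n=1$ and $e^d$ effective answers, and merge tokens that share an answer. This gives a rule with collision probability at most $e^{-d}$ and error at most $Cd/K$. Use it at each of $\lceil(\ln N)/d\rceil$ levels. ∎

## Appendix B. Questions about scope

**1. Does every task benefit from redundancy?** We do not claim this. The lower bounds hold for every tree, while the upper bounds show that some trees attain them. The assignment of answers is random, and we do not claim that it is efficient to compute or to learn.

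**2. Can the answers be nearly equally likely?** Yes, in Theorem 2. For integer $N$, apply it with $N^4$ in place of $N$, which changes only constants. Every answer then has probability at most $N^{-2}$. Greedy merging produces $N$ answers whose probabilities are within $N^{-2}$ of $1/N$, and merging cannot increase the error.

**3. What does the model leave out?** The states are independent and uniform, and each is read once. A wrong token may change later rules but does not change later states. The lower bounds do not cover clustered states or a predictor that rereads an earlier state. We make no empirical claim about language models.

**4. What if depth and degree are both restricted?** Theorem 4 applies to every pair $(n,m)$. We have matched it when the degree is unrestricted, and when $n\ge Ce^d\ln N$. The order of $\mathcal E(n,m)$ for the remaining pairs is open.
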